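# Exact Inversion of Stable Square Sampled-Data Systems with Nonsingular DC Gain by Arbitrarily Small Clock Detuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a square plant is actuated and sampled by one clock, non-minimum phase (NMP) zeros and zeros on the unit circle prevent exact stable inversion with finite delay or preview. We show that this obstruction disappears when one clock is faster than the other by a factor $1+\varepsilon$, where $\varepsilon$ may be arbitrarily small. The result holds for every stable square plant with nonsingular DC gain, every period, and every $\varepsilon>0$ outside a countable set. A faster sensor recovers the state and the piecewise constant input exactly from a finite window. A faster actuator reproduces any desired sequence of output samples exactly with finite preview. Both laws have uniformly bounded coefficients. For sufficiently short periods, every irrational $\varepsilon$ works and one step of preview is enough. For strictly proper plants we also study the least $\ell^2$ gain of an exact inverse. It is always at least of order $\varepsilon^{-1/2}$. This order is attained when $CB=0$ and the sampled zeros cross the unit circle only simply, transversally and inward as the sampling offset increases. The gain is at least exponential in $1/\varepsilon$ when the number of NMP zeros increases between two offsets.

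## 1. Introduction

Output tracking and unknown input reconstruction both require an inverse of the plant. The classical inversion algorithms [2], [3] turn the transmission zeros into poles, so the inverse is stable only for minimum phase systems. Preview [4] and estimation delay [5] accommodate NMP zeros, at the price of an error that is exponentially small but not zero.

Naderi and Khorasani [1] treated both problems for square discrete-time systems and sought one framework for zeros inside, outside and on the unit circle. They estimate the minimum phase states without asymptotic error, approximate the NMP states by an FIR filter, and handle unit-circle zeros by a further approximation. For a fixed discrete-time model some compromise is unavoidable. Exact finite-time reconstruction requires all finite zeros to be at the origin [6], and a unit-circle zero makes even bounded inputs ambiguous. The recent exact method of [7] therefore assumes periodic signals.

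It is remarked in [1] that non-square systems are much easier, because they seldom have zeros. This raises the question of how far from square a system must be. For a sampled physical plant the question has a quantitative meaning, since the ratio of output samples to input values can be any positive number.

Sampling is known to create zeros [8], and generalized holds to move them [9]. Multirate feedforward achieves perfect tracking with several input updates per reference sample [10]. Naghnaeian, Hirzallah and Voulgaris [11] remove all unstable zeros other than $z=1$ by taking $\nu+1$ samples in every hold interval, where $\nu$ is the observability index. They mention asynchronous sampling as a possible alternative. Tall multirate systems with *generic* parameters have no finite nonzero zeros [12], and block redundancy permits FIR equalization of FIR channels [13]. These results do not cover a prescribed plant with two uniform clocks of nearly equal rates.

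The closest mathematical work concerns Gabor frames. Gröchenig and Stöckler [14] construct banded inverses from finite sections by total positivity. Belov, Kulikov and Lyubarskii [15, Theorem 1.2] treat irrational densities for scalar exponential sums that do not vanish on the positive half-line and whose exponents have distinct real parts. We borrow their use of an irrational rotation to propagate one injective section. Our gain analysis adapts the topological argument for zeros of the Zak transform [16] and Hörmander's commutator method. The role of the crossing direction for slowly varying Toeplitz matrices is known from [17], and a square-root law for the Gaussian window from [18].

The main contributions, for stable square plants with nonsingular DC gain, are the following.

1. Both inversion problems have exact, bounded, finite-window solutions for all but countably many $\varepsilon>0$ (Theorems 5 and 8). No relative degree condition and no further condition on the zeros is needed.
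2. For short periods, every irrational $\varepsilon$ works, with no delay beyond the current hold interval and one step of preview (Theorems 6 and 8).
3. Outside the same countable set, $\lceil\nu/\varepsilon\rceil$ hold intervals determine the state and inputs at all but finitely many window positions. For SISO plants this length is minimal (Theorem 5).
4. For strictly proper plants, we give conditions on the motion of the zeros across the unit circle under which the optimal gain is of order $\varepsilon^{-1/2}$, and under which it is exponentially large (Theorem 10).

Items 1 and 3 also hold for the unstable plants covered by Assumption 2 below.

Section 2 states the problems. Sections 3 and 4 solve them, Section 5 studies the gain, and Section 6 gives case studies. The longer proofs are in the appendices.

## 2. Problem Statement

Consider the minimal square system

$$\mathbf S:\quad \dot x=Ax+Bu,\qquad y=Cx+Du,\qquad x\in\mathbb R^n,\quad u,y\in\mathbb R^m,$$

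with $n\ge1$, transfer matrix $G$ and step response

$$g(t)=D+C\int_0^te^{A\sigma}B\,d\sigma .$$

This formula defines $g$ for all real $t$. Let $Z$ be the set of real zeros of $\det g$.

A slow clock ticks at $kh$ and a fast clock at $t_j=\theta+js$, where $j,k\in\mathbb Z$ and $s=h/(1+\varepsilon)$. The phase $\theta$ is arbitrary but known.

**Problem 1 (state and input reconstruction).** The input equals an unknown $u_k$ on $[kh,(k+1)h)$, and $y(t_j)$ is measured. The problem is *exactly solvable* if there are $N,K$ such that, for every $\theta$ and $k$, some matrices $R_{kj}$ of norm at most $K$ satisfy

$$\begin{bmatrix}x(kh)\\u_k\end{bmatrix}=\sum_{|t_j-kh|\le Nh}R_{kj}\,y(t_j)$$

along every trajectory.

**Problem 2 (output tracking).** The input is constant on each $[t_j,t_{j+1})$, and $y(kh)$ must equal $y_d(k)$. The problem is *exactly solvable* if there are $N,K$ such that, for every $\theta$, $k$ and $r\in\mathbb R^m$, there is a trajectory depending linearly on $r$ with

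$$y(ih)=\delta_{ik}r\ \ (i\in\mathbb Z),\qquad |(x,u)|\le K|r|,\qquad (x,u)=0\ \text{ for }|t-kh|>Nh .$$

By superposition, every bounded $y_d$ is then tracked exactly with finite preview and with bounded state and input.

We use either of two assumptions.

**Assumption 1.** $A$ is Hurwitz and $G(0)$ is nonsingular.

**Assumption 2.** The matrix $\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]$ is nonsingular, $\det g\not\equiv0$, and $h\notin Z-Z$.

Assumption 2 allows unstable plants. For a SISO plant without a zero at the origin, it excludes only countably many $h$.

For $\varepsilon=0$, neither problem is exactly solvable if the sampled model has a finite nonzero transmission zero. In Problem 1 that zero generates an invisible trajectory. In Problem 2 a solution would give a Laurent polynomial inverse of the sampled transfer matrix.

Throughout, $K$ and $c$ denote positive constants that may change from line to line, and $\underline\sigma(M)=\inf_{\|u\|=1}\|Mu\|$.

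## 3. State and Unknown Input Reconstruction

### 3.1 The jump model

Put

$$\mathcal A=\begin{bmatrix}A&B\\0&0\end{bmatrix},\qquad \mathcal B=\begin{bmatrix}0\\I\end{bmatrix},\qquad \mathcal C=\begin{bmatrix}C&D\end{bmatrix},$$

so that $g(t)=\mathcal Ce^{\mathcal At}\mathcal B$.

**Lemma 1.** *Under Assumption 1 or 2, the following hold.*

- *(J1) $(\mathcal C,\mathcal A)$ is observable and $\det g\not\equiv0$.*
- *(J2) $\mathcal C\mathcal A^{\nu+1}=\sum_{i=0}^{\nu-1}Q_i\,\mathcal C\mathcal A^{i+1}$ for some matrices $Q_i$, where $\nu$ is the observability index of $(C,A)$.*
- *(J3) If $g(t+h)v=g(t)v'$ for all $t$, and $g(\tau)v=0$ for some real $\tau$, then $v=0$.*

*They also hold for the transposed triple $(\mathcal A^T,\mathcal C^T,\mathcal B^T)$, with $g^T$ in place of $g$ and the controllability index in place of $\nu$.*

**Proof.** Under Assumption 1, $g(\infty)=G(0)$ and $\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]$ are nonsingular. Under either assumption, minimality and the Hautus test then give (J1) for both triples. Property (J2) follows from $\mathcal C\mathcal A^{i+1}=CA^i[A\ \ B]$ and $\mathcal A^{i+1}\mathcal B=\left[\begin{smallmatrix}A^iB\\0\end{smallmatrix}\right]$.

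For (J3) under Assumption 1, letting $t\to\infty$ gives $v=v'$. Then $g(\cdot)v$ is periodic and convergent, so it equals $G(0)v$ identically, and $v=0$. Under Assumption 2, $v\ne0$ would imply $v'\neq0$. Then $\tau,\tau-h\in Z$, which is excluded. The same arguments apply to $g^T$. ∎

With $\xi_k=(x(kh),u_k)$ and $v_k=u_k-u_{k-1}$, the trajectories in Problem 1 are the solutions of

$$\xi_k=e^{\mathcal Ah}\xi_{k-1}+\mathcal Bv_k .$$

The analytic functions $\eta_k(t)=\mathcal Ce^{\mathcal A(t-kh)}\xi_k$ satisfy

$$\eta_k(t)=\eta_{k-1}(t)+g(t-kh)v_k. \tag{1}$$

We call the $k$th hold interval *cell* $k$. The *readings* are $q_j=\eta_{\kappa(j)}(t_j)$, where $\kappa(j)=\lfloor t_j/h\rfloor$. For a compactness argument we also admit the other tie rule, $\kappa(j)=\lceil t_j/h\rceil-1$. A *schedule* is a phase together with one of the two rules. Every cell contains a reading, since $s<h$.

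### 3.2 Injective blocks

A *block* is a run of $L$ cells starting at some cell $a$. Its *pattern* $\pi$ lists the numbers of readings in these cells. Its *surplus* is the total number of readings minus $L$. Its *local phase* $\vartheta\in[0,s]$ is the time from $ah$ to its first reading.

Number the cells and readings of the block from zero. By (1), the readings are given by the linear map

$$M_\pi(\vartheta,s):\ (\xi_0,v_1,\dots,v_{L-1})\mapsto\Big(\mathcal Ce^{\mathcal A(\vartheta+js)}\xi_0+\sum_{i=1}^{\kappa(j)}g(\vartheta+js-ih)v_i\Big)_j. \tag{2}$$

The block is *injective* if this map is injective.

We now keep the assignment $\kappa$ fixed by $\pi$ and let $(\vartheta,s)$ range over all of $\mathbb R^2$, including values that no schedule with this pattern realizes. The function $\Delta_\pi=\det(M_\pi^*M_\pi)$ is real analytic. The next lemma is the key step. It shows that $\nu$ surplus readings suffice, however many unknown input changes lie between them.

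**Lemma 2.** *Under (J1) and (J2), $\Delta_\pi\not\equiv0$ for every pattern of surplus at least $\nu$.*

**Proof.** See Appendix A. ∎

### 3.3 Bounded finite-window observers

**Lemma 3.** *Let $s/h$ be irrational. Suppose that, for every schedule,*

*(a) there are injective blocks lying arbitrarily far to the left and arbitrarily far to the right, and*

*(b) no nonzero finitely supported trajectory $(\xi_k)$ has all its readings equal to zero.*

*Then there are $N,K$ such that, for every phase and every fast period sufficiently close to $s$, the pair $(\xi_0,v_0)$ is a linear function, of norm at most $K$, of the readings in cells $-N,\dots,N-1$.*

**Proof.** Fix a schedule. Choose one injective block to the left of cell $-1$ and one to the right of cell $0$. The block spanning them is injective. Indeed, a trajectory in its kernel vanishes on both end blocks, extends by zero, and therefore vanishes by (b).

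Now fix $\theta_0$ and take such a spanning block for each tie rule. By irrationality, at most one fast tick coincides with a slow tick. Hence, for all $(\theta,s')$ near $(\theta_0,s)$, the assignment of readings to the finitely many cells involved agrees with one of the two schedules at $(\theta_0,s)$. By continuity of (2), the corresponding block is injective and its pseudo-inverse is locally bounded. Finitely many such neighborhoods cover $\theta_0\in[0,h]$. ∎

**Proposition 4.** *Under (J1)–(J3), there is a countable set $\mathcal E$ such that the hypotheses of Lemma 3 hold for all $\varepsilon\in(0,\infty)\setminus\mathcal E$. For these $\varepsilon$ and every schedule, all but finitely many blocks of $\lceil\nu/\varepsilon\rceil$ cells are injective.*

**Proof.** Exclude those $s$ for which at least one of the following holds:

1. $s/h$ is rational;
2. $\Delta_\pi(\cdot,s)\equiv0$ for some pattern of surplus at least $\nu$;
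3. $ls\in h\mathbb Z+Z-Z$ for some integer $l\ge1$.

There are countably many patterns. By Lemma 2, each contributes a subset of the zeros of a nonzero analytic function $\Delta_\pi(\vartheta_0,\cdot)$. Since $Z$ is countable, only countably many $s$ are excluded.

A block of $L=\lceil\nu/\varepsilon\rceil$ cells contains at least $\lfloor L(1+\varepsilon)\rfloor\ge L+\nu$ readings. Finitely many patterns of this length occur, and for each of them $\Delta_\pi(\cdot,s)$ has finitely many zeros in $[0,s]$. The local phases, congruent to $\theta-ah$ modulo $s$, are distinct for distinct $a$. This proves the last assertion, and hence (a).

For (b), suppose that all readings vanish, and that $a$ and $b-1$ are the first and last indices with $\xi_k\ne0$. Then $v_a,v_b\ne0$ and

$$\eta_a(t)=g(t-ah)v_a,\qquad \eta_{b-1}(t)=-g(t-bh)v_b .$$

If $b=a+1$, a zero reading in cell $a$ contradicts (J3). Otherwise, readings $j<j'$ in cells $a$ and $b-1$ give $t_j-ah\in Z$ and $t_{j'}-bh\in Z$. Thus $(j'-j)s\in h\mathbb Z+Z-Z$, which was excluded. ∎

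**Theorem 5.** *Let Assumption 1 or 2 hold. For every $\varepsilon>0$ outside a countable set:*

*(i) Problem 1 is exactly solvable at $\varepsilon$ and at all nearby values.*

*(ii) For every phase, and all but finitely many positions, the samples in $\lceil\nu/\varepsilon\rceil$ consecutive hold intervals determine the state and the inputs on those intervals.*

*(iii) Statement (ii) is false for every length $L<\lceil n/m\rceil/\varepsilon$. Hence the length in (ii) is minimal when $\nu=\lceil n/m\rceil$, and in particular for SISO plants.*

*Conversely, if $A$ is Hurwitz and $G(0)$ is singular, Problem 1 is not exactly solvable for any $\varepsilon$.*

**Proof.** Parts (i) and (ii) follow from Lemma 1, Lemma 3 and Proposition 4, since a shift of $k$ only changes the phase. In (iii), infinitely many blocks contain just $L+\lfloor L\varepsilon\rfloor<L+n/m$ readings. They provide fewer scalar equations than the $n+mL$ unknowns. For the converse, a constant input in $\ker G(0)$ has an equilibrium with zero output. ∎

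By (i), the admissible detunings include a dense set of rationals, for which the clocks have a common period. For short periods we can also name the admissible detunings and remove the delay.

**Theorem 6.** *Let Assumption 1 hold. Suppose that $\det g\ne0$ on $(0,h)$ and that $|\operatorname{Im}\lambda|<\pi/h$ for every eigenvalue $\lambda$ of $A$. Both conditions hold for all small $h$. Then Problem 1 is exactly solvable for every irrational $\varepsilon>0$, using only samples with $t_j<(k+1)h$.*

**Proof.** See Appendix B. ∎

The same argument applies to the setting of [15]. At the cost of countable exceptional sets, it removes the hypotheses on the window in their Theorem 1.2.

**Corollary 7.** *Let $\phi\in L^2(\mathbb R)$ be a nonzero rational function. For all but countably many $h>0$, and then for all but countably many $s\in(0,h)$, the system $\{e^{2\pi\mathrm ijst}\phi(t-k/h)\}_{j,k\in\mathbb Z}$ is a frame.*

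**Proof.** The Fourier transform $\hat\phi$ equals decaying exponential polynomials $p_+$ on $t>0$ and $p_-$ on $t<0$. Take a minimal realization of $g=p_+-p_-\not\equiv0$. It satisfies (J1)–(J3) when $h\notin Z-Z$, and the preceding proofs are valid over $\mathbb C$.

The functions $p_\pm$ have no common exponent, so each is a free response of this realization. Hence $f=\sum_kv_k\hat\phi(\cdot-kh)$ is the output of a trajectory with jumps $v_k$. Proposition 4 and Lemma 3 give $\sum_j|f(\theta+js)|^2\ge c\|v\|^2$ uniformly in $\theta$. Exponential decay gives the reverse bound.

By the criterion of Ron and Shen [19], these two bounds for almost every $\theta$ are equivalent to the frame property of $\{e^{2\pi\mathrm ikt/h}\hat\phi(t-js)\}$. The inverse Fourier transform gives the claim. ∎

## 4. Inversion-Based Output Tracking

**Theorem 8.** *Under Assumption 1 or 2, Problem 2 is exactly solvable at, and near, every $\varepsilon>0$ outside a countable set. Under the hypotheses of Theorem 6 it is exactly solvable for every irrational $\varepsilon>0$, with $u(t)$ depending only on the values $y_d(k)$ with $kh<t+h$.*

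**Proof.** It suffices to treat $k=0$. Apply Proposition 4 and Lemma 3 to the transposed triple, with readings at the times $-t_j$. We obtain a uniformly bounded formula $v_0=\sum_jR_jq_j$ over cells $-N_1,\dots,N_2-1$, that is, over $-N_2h<t_j\le N_1h$. Under the hypotheses of Theorem 6, Appendix B gives such a formula with $N_2=1$.

For arbitrary $\zeta$ and $\mu_i$, consider the transposed trajectory with $\xi_{-N_1}=\zeta+\mathcal C^T\mu_{N_1}$ and $v_{-i}=\mu_i$ for $-N_2<i<N_1$. Its readings are

$$q_j=\mathcal B^Te^{\mathcal A^T(N_1h-t_j)}\zeta+\sum_{i:\ t_j\le ih\le N_1h}g(ih-t_j)^T\mu_i .$$

Set $w_j=R_j^Tr$. Comparing coefficients in the identity $r^T\mu_0=\sum_jw_j^Tq_j$ yields

$$\sum_je^{\mathcal A(N_1h-t_j)}\mathcal Bw_j=0,\qquad \sum_{t_j\le ih}g(ih-t_j)w_j=\delta_{i0}r\quad(-N_2<i\le N_1).$$

Start $\mathbf S$ at rest and let $u$ jump by $w_j$ at $t_j$. The first identity says that $(x,u)$ is back at zero at time $N_1h$. The second gives the required output samples. The trajectory is uniformly bounded and vanishes for $t\le-N_2h$. ∎

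## 5. Zeros on the Unit Circle and the Gain of the Inverse

In this section Assumption 1 holds, $D=0$, and $h$ is fixed. Let $g_+=g\,\mathbf 1_{t\ge0}$ and $p_T(t)=g_+(t)-g_+(t-T)$. The input–output operators of the two problems on $\ell^2$ are

$$(M_\theta u)_j=\sum_kp_h(t_j-kh)u_k,\qquad (W_\theta u)_k=\sum_jp_s(kh-t_j)u_j .$$

Exact solutions define finite-window left inverses of $M_\theta$ and right inverses of $W_\theta$. Let $\Gamma_1(\varepsilon)$ and $\Gamma_2(\varepsilon)$ be the infima, over exact solutions, of the supremum over $\theta$ of their $\ell^2$ norms. Thus $\Gamma_1$ measures noise amplification and $\Gamma_2$ measures control effort.

**Lemma 9.** *When the respective problem is exactly solvable, $\Gamma_1^{-1}=\inf_\theta\underline\sigma(M_\theta)$ and $\Gamma_2^{-1}=\inf_\theta\underline\sigma(W_\theta^*)$.*

**Proof.** The pseudo-inverse has the least norm among one-sided inverses, so it suffices to approximate it by exact solutions. Let $R$ be one exact solution. Let the FIR filter $\Phi=\det(I-z^{-1}e^{As})$ act on the index $j$. Its inverse has exponentially decaying coefficients.

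By the Cayley–Hamilton theorem, $\Phi M$ has a finite window. So does $E=\Phi(I-MR)$, and

$$EM=0,\qquad M^+=R+M^+\Phi^{-1}E .$$

The operator $(M^*M)^{-1}$ is a norm limit of polynomials in $M^*M$, uniformly in $\theta$. Hence $M^+\Phi^{-1}$ is a uniform norm limit of finite-window operators $Q$. Each $R+QE$ is an exact finite-window left inverse.

For tracking take $E=(I-RW)\Phi$, so that $WE=0$ and $W^+=R+E\Phi^{-1}W^+$. The columns of $\Phi$, like those of $R$, are inputs that return the plant to rest. The same approximation therefore applies. ∎

Define

$$G_\tau(z)=\sum_{r\in\mathbb Z}p_h(\tau+rh)z^{-r}.$$

This is the equal-rate model whose output is sampled with offset $\tau$. When $\det G_\tau$ has no zero on the unit circle, let $\beta(\tau)$ be minus its winding number. For $0\le\tau\le h$, this is the number of zeros in $|z|>1$, including infinity.

Since $G_{\tau+h}=zG_\tau$, we have $\beta(\tau+h)=\beta(\tau)-m$. Consequently *some offset always produces a zero on the unit circle*. Detuned clocks sweep through all offsets, and the gain depends on how the zeros cross the circle.

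**Theorem 10.** *Let Assumption 1 hold and $D=0$. There are $c,K>0$ such that the following hold for $i=1,2$ and all sufficiently small $\varepsilon$ at which Problem $i$ is exactly solvable.*

*(a) $\Gamma_i\ge c\,\varepsilon^{-1/2}$.*

*(b) Suppose that $CB=0$, and that for every $\tau$ each unit-circle zero $z(\tau)$ of $\det G_\tau$ is simple and satisfies $d|z|/d\tau<0$. Then $\Gamma_i\le K\varepsilon^{-1/2}$.*

*(c) If $\beta(\tau_+)>\beta(\tau_-)$ for some $\tau_+>\tau_-$, then $\Gamma_i\ge e^{c/\varepsilon}$.*

**Proof.** See Appendix C. ∎

## 6. Case Studies

**Case I (a MIMO NMP plant).** The four-state example of [5], used as Case III in [1], has an NMP zero at $1.9928$ and is inverted approximately in both papers. Its poles are $0.9,0.7,0.7,0.6$, so it is the zero-order-hold model of a stable continuous-time plant. Its DC gain $\left[\begin{smallmatrix}1.25&3\\1.75&-1\end{smallmatrix}\right]$ is nonsingular. Theorems 5 and 8 give exact inverses of that plant for all but countably many detunings.

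**Case II (the zero at $z=-1$).** Let $G$ be stable and SISO, with relative degree two and no imaginary-axis zeros. It may have any number of right half-plane zeros. Put $\alpha=\tau/h$ and $\omega_l=\omega+2\pi l$. Poisson summation shows that, for $|\omega|\le3\pi/2$, $G_\tau(e^{\mathrm i\omega})$ is a nonvanishing smooth multiple of

$$F_h=1+\sum_{l\ne0}\frac{\omega\,G(\mathrm i\omega_l/h)}{\omega_l\,G(\mathrm i\omega/h)}\,e^{2\pi\mathrm il\alpha}.$$

Since $|G(\mathrm i\xi)|\asymp(1+\xi^2)^{-1}$, the function $F_h$ has no zero in a neighborhood of $\omega=0$ that is independent of $h\le1$. Elsewhere it converges in $C^1$, as $h\to0$, to $\sum_l(\omega/\omega_l)^3e^{2\pi\mathrm il\alpha}$. By Poisson summation for the quadratic B-spline, this limit is a nonvanishing multiple of

$$\alpha^2z^2+(1+2\alpha-2\alpha^2)z+(1-\alpha)^2,\qquad z=e^{\mathrm i\omega},\quad 0\le\alpha\le1 .$$

The roots are real and nonpositive, and the value at $z=-1$ is $-4\alpha(1-\alpha)$. The only crossing is therefore at $z=-1$ and integer $\alpha$, where $dz/d\alpha=4$. It is simple, transversal and inward.

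By formula (5) below, this property is unaffected by nonvanishing factors and by small $C^1$ perturbations. Hence, for every sufficiently small $h$, both problems are exactly solvable for all irrational $\varepsilon>0$, and $\Gamma_i\asymp\varepsilon^{-1/2}$ as $\varepsilon\to0$.

**Case III (an undamped antiresonance).** Now let $G$ be as in Case II, except for one pair of simple zeros $\pm\mathrm i\xi_0$, with $\xi_0>0$ and $G'(\mathrm i\xi_0)\notin\mathbb R$. For $\lambda$ near $\mathrm i\xi_0$, Poisson summation makes $G_\tau(e^{\lambda h})$ a nonvanishing multiple of

$$G(\lambda)/\lambda-\tfrac16\,CAB\,h^3\alpha(\alpha-\tfrac12)(\alpha-1)+O(h^4),\qquad 0\le\alpha\le1 .$$

For small $h$, the corresponding pair of sampled zeros thus lies on opposite sides of the circle at $\alpha=1/4$ and at $\alpha=3/4$. The estimates of Case II exclude other crossings between these offsets, so $\beta(3h/4)-\beta(h/4)=\pm2$. Since $\beta(5h/4)=\beta(h/4)-1$, Theorem 10(c) applies with either sign. Exact inverses exist, but their gain grows at least exponentially in $1/\varepsilon$.

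## 7. Conclusion

For stable square plants with nonsingular DC gain, an arbitrarily small difference between two uniform clock rates permits exact finite-window reconstruction and tracking, wherever the remaining zeros lie. For strictly proper plants, Theorem 10 relates the cost to the direction in which the sampled zeros cross the unit circle.

The results assume an exact model and known clocks, and tracking is exact at the sampling instants. The uniform window in Lemma 3 comes from compactness and is not estimated. We do not claim that the shortest windows of Theorem 5(ii) have uniformly bounded inverses, or that the delay-free laws attain the optimal gain.

## Appendix A. Proof of Lemma 2

Let $\pi$ have $L$ cells and $J\ge L+\nu$ readings. Fix $\vartheta$ such that $g(\vartheta-kh)$ is invertible for $1\le k<L$. Suppose that $\Delta_\pi\equiv0$. For each small $s>0$, choose a nonzero vector in $\ker M_\pi(\vartheta,s)$. Write $t_j=\vartheta+js$, and let $\|\cdot\|$ be the supremum norm on $[\vartheta,\vartheta+Js]$.

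If $j$ is the first reading of cell $k\ge1$, then $\eta_{k-1}(t_{j-1})=0=\eta_k(t_j)$. By (1),

$$g(t_j-kh)v_k=-\int_{t_{j-1}}^{t_j}\dot\eta_{k-1}\,dt .$$

Hence $|v_k|\le Ks\|\dot\eta_{k-1}\|$, with $K$ independent of small $s$. Differentiating (1) and using induction over the finitely many cells gives

$$|v_k|+\|\dot\eta_k-\dot\eta_0\|\le Ks\|\dot\eta_0\|,\qquad 1\le k<L. \tag{3}$$

If $\|\dot\eta_0\|=0$, then all $v_k$ vanish and $\eta_0$ is constant with a zero reading. Observability then gives $\xi_0=0$, contrary to our choice.

We may therefore define $F_s(r)=\dot\eta_0(\vartheta+sr)/\|\dot\eta_0\|$ on $[0,J]$. It has supremum norm one, and by (J2) it solves

$$F_s^{(\nu)}=\sum_{i<\nu}s^{\nu-i}Q_iF_s^{(i)} .$$

The map from the initial data of this equation to $C[0,J]$ depends continuously on $s$ and is injective at $s=0$. So the initial data of $F_s$ stay bounded. Along a sequence $s\to0$, $F_s$ converges uniformly to a vector polynomial $F$ of degree less than $\nu$ and of supremum norm one.

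At least $\nu$ indices $j$ have both $j$ and $j+1$ in one cell $k$. For these, $\int_{t_j}^{t_{j+1}}\dot\eta_k\,dt=0$, and (3) gives $\int_j^{j+1}F\,dr=0$. Each real component of $F$ therefore has $\nu$ distinct zeros. Thus $F=0$, a contradiction. ∎

## Appendix B. Proof of Theorem 6

The argument applies to both triples of Lemma 1. We verify the hypotheses of Lemma 3 and then remove the delay.

*Condition (b).* Every cell $k$ contains a reading with $t_j-kh\in[(h-s)/2,(h+s)/2]$. On this interval $g^{-1}$ is bounded, and

$$v_k=g(t_j-kh)^{-1}\big(q_j-\eta_{k-1}(t_j)\big). \tag{4}$$

A trajectory with zero readings therefore cannot leave zero.

*Condition (a).* Fix $\theta\in(0,s)$ for which no ticks coincide. The indices $j\ge0$ with $\kappa(j)=\kappa(j+1)$ form the set

$$S=\{j\ge0:\ t_j\bmod h\in(0,h-s)\}.$$

We claim that if $\mathcal Ce^{\mathcal Ajs}\zeta=0$ for all $j\in S$, then $\zeta=0$.

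Choose $l\ge1$ with $\operatorname{dist}(ls,h\mathbb Z)<(h-s)/(3(n+m))$. By irrationality, each residue class modulo $l$ contains some $j\ge0$ with $t_j\bmod h$ in the middle third of $(0,h-s)$. Then $j+il\in S$ for $0\le i<n+m$. The Cayley–Hamilton theorem for the invertible matrix $e^{\mathcal Als}$ extends the vanishing to $j+l\mathbb Z$. So it holds for all integers. The spectral hypothesis makes $\mathcal A$ a polynomial in $e^{\mathcal As}$, and observability proves the claim.

By finite dimensionality, finitely many $j\in S$ suffice in the claim. Let $\pi$ be the pattern of a block that starts at cell $0$ and contains them. In (2), substitute $\xi_0=e^{-\mathcal A\vartheta}\xi'$ and let $\vartheta\to\infty$. The map converges to

$$q_j=\mathcal Ce^{\mathcal Ajs}\xi'+g(\infty)\,(v_1+\dots+v_{\kappa(j)}).$$

Suppose these readings vanish. The differences $q_{j+1}-q_j$ for $j\in S$, together with the claim, give $e^{\mathcal As}\xi'=\xi'$. Since $q_0=\mathcal C\xi'=0$, the claim then gives $\xi'=0$. As $g(\infty)$ is invertible, all $v_i$ vanish.

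The limit map is thus injective, so $\Delta_\pi(\cdot,s)\not\equiv0$. Blocks of this length with local phase near $\theta$ have pattern $\pi$ under either tie rule. Hence some open interval of local phases gives injective blocks. Every schedule visits that interval infinitely often in both directions, which proves (a).

*Delay.* Lemma 3 recovers $\xi_{-N}$ from cells $-2N,\dots,-1$. Applying (4) $N$ times then gives $(\xi_0,v_0)$ from cells $-2N,\dots,0$, with uniformly bounded coefficients. ∎

## Appendix C. Proof of Theorem 10

By Lemma 9, it suffices to estimate $\underline\sigma$. We first treat $M=M_\theta$. Put $\delta=h-s\asymp\varepsilon$, $p=p_h$ and $\tau_j=\theta-j\delta$. Then

$$(Mu)_j=\sum_rp(\tau_j+rh)\,u_{j-r}.$$

The function $p$ is Lipschitz, and $p$ and $p'$ decay exponentially. If $CB=0$, then $p'$ is also Lipschitz, with exponentially decaying derivative.

For a symbol $a(\tau,\omega)=\sum_ra_r(\tau)e^{-\mathrm ir\omega}$, define $(\operatorname{Op}(a)u)_j=\sum_ra_r(\tau_j)u_{j-r}$. Write $a\in\mathcal S_1$ if the supremum norms and Lipschitz constants of the $a_r$ decay faster than every power of $r$. Write $a\in\mathcal S_2$ if also $\partial_\tau a\in\mathcal S_1$.

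Since $\tau_{j-r}=\tau_j+r\delta$, Taylor's formula and the Schur test give, for symbols in $\mathcal S_2$,

$$\operatorname{Op}(a)\operatorname{Op}(b)=\operatorname{Op}(ab+\mathrm i\delta\,a_\omega b_\tau)+O(\delta^2),\qquad \operatorname{Op}(a)^*=\operatorname{Op}(a^*+\mathrm i\delta\,a^*_{\omega\tau})+O(\delta^2).$$

For symbols in $\mathcal S_1$, the leading terms hold with error $O(\delta)$. All errors are in operator norm and are uniform in $\theta$.

**Part (a).** Choose $\tau_*,\omega_*$ and $v\ne0$ with $G_{\tau_*}(e^{\mathrm i\omega_*})v=0$. Take $\theta=\tau_*$, $l=\lceil\varepsilon^{-1/2}\rceil$ and

$$u_k=(1-|k|/l)_+\,e^{\mathrm i\omega_*k}v .$$

The time-invariant filter $G_{\tau_*}$ maps $u$ to a sequence of norm at most $K\|u\|/l$. For $|k|\le l$, its $(k+r,k)$ entry differs from that of $M$ by at most $K\delta(l+|r|)e^{-c|r|}$. Thus

$$\|Mu\|\le K(l^{-1}+\delta l)\|u\|\le K\sqrt\varepsilon\,\|u\| .$$

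**Part (b).** Let $a=\psi(\tau)G_\tau(e^{\mathrm i\omega})\in\mathcal S_2$, where $\psi$ is smooth and compactly supported, $0\le\psi\le1$, and $\psi=1$ on $[-3h,3h]$. Then $\|\operatorname{Op}(a)u\|\le\|Mu\|$. Put $d=\det a$ and $P=\operatorname{Op}(d)$. Because $d$ is scalar, the expansions above yield

$$P^*P-PP^*=\delta\operatorname{Op}(b)+O(\delta^2),\qquad b=-2\operatorname{Im}(\overline{d_\omega}\,d_\tau).$$

At a simple zero with $|\tau|\le3h$, implicit differentiation gives

$$b=-2|d_\omega|^2\,\frac{d|z|}{d\tau}. \tag{5}$$

So $b>0$ at every zero. By compactness, $b+K_0|d|^2\ge2c_0>0$ on $|\tau|\le3h$ for some $K_0,c_0>0$.

Let $\chi$ be smooth, supported in $(-3h,3h)$ and equal to $1$ on $[-2h,2h]$. Then $f=\chi\,(b+K_0|d|^2-c_0)^{1/2}$ belongs to $\mathcal S_1$. Suppose that $u$ is supported where $|\tau_k|\le2h$. Expanding $\|\operatorname{Op}(f)u\|^2\ge0$ gives

$$\operatorname{Re}\langle\operatorname{Op}(b)u,u\rangle+K_0\|Pu\|^2\ge(c_0-K\delta)\|u\|^2 .$$

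Together with the commutator identity, this gives

$$(1+K_0\delta)\|Pu\|^2\ge\delta(c_0-K\delta)\|u\|^2 .$$

Since $P=\operatorname{Op}(\operatorname{adj}a)\operatorname{Op}(a)+O(\delta)$, we obtain $\|Mu\|\ge c\sqrt\delta\,\|u\|$ for these $u$.

For general $u$, choose a smooth $\varphi$ supported in $[-1,1]$ with $\sum_l\varphi(\cdot-l)^2=1$. Put $\varphi_l(t)=\varphi(\delta t/h^2-l)$ and $u^l_k=\varphi_l(kh)u_k$. For each $l$, shift $k$ to center $u^l$, and shift $j$ to make $|\theta|\le s/2$. Then $u^l$ meets the support condition above.

Moreover, $\sum_l|\varphi_l(t)-\varphi_l(t')|^2\le K\delta^2|t-t'|^2$. The Schur test therefore gives

$$c\sqrt\delta\,\|u\|\le\Big(\sum_l\|Mu^l\|^2\Big)^{1/2}\le\|Mu\|+K\delta\|u\| .$$

This proves (b) for small $\delta$.

**Part (c).** Let $a=G_\tau$ on $[\tau_-,\tau_+]$, and extend it as a constant in $\tau$ on each side. Then $\operatorname{Op}(a)$ is a compact perturbation of a direct sum of two block Toeplitz operators. Their symbols are $G_{\tau_+}$ on the left half-line and $G_{\tau_-}$ on the right.

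By the Gohberg–Krein theorem [20], a block Toeplitz operator with an invertible continuous symbol is Fredholm, and its index is given by the winding number of the determinant. With our orientation the two indices are $\beta(\tau_+)$ and $-\beta(\tau_-)$. Their sum is positive, so $\operatorname{Op}(a)u=0$ for some $u$ with $\|u\|=1$.

Choose a small $\rho>0$ such that $G_\tau$ is invertible on the circle whenever $\tau$ is within $3\rho$ of $\tau_\pm$. Let $\chi$ be Lipschitz, equal to $1$ on $[\tau_-+3\rho,\tau_+-3\rho]$, and supported in $[\tau_-+2\rho,\tau_+-2\rho]$. The symbol $(1-\chi)a^{-1}$ is analytic in a fixed annulus and Lipschitz in $\tau$. Hence

$$\operatorname{Op}\big((1-\chi)a^{-1}\big)\operatorname{Op}(a)=I-\operatorname{Op}(\chi)-T,\qquad \|T_{jk}\|\le K\delta e^{-c|j-k|}.$$

It follows that $u=(I-T)^{-1}\operatorname{Op}(\chi)u$. For small $\delta$, the Neumann series converges in the algebra norm $\sum_re^{c|r|/2}\sup_j\|T_{j,j-r}\|$. So $u_k$ decays exponentially with the distance from $\{k:\chi(\tau_k)\ne0\}$, uniformly in $\delta$.

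Let $u'$ be the restriction of $u$ to the indices with $\tau_k\in[\tau_-+\rho,\tau_+-\rho]$. Then $\|u-u'\|\le Ke^{-c/\delta}$. The rows of $Mu$ with $\tau_j\in[\tau_-,\tau_+]$ vanish. In the other rows, the support of $u'$ is at distance at least $\rho/\delta$ from $j$, and $t_j-kh=\tau_k+(j-k)s$. The decay of $p$ now gives $\|Mu\|\le Ke^{-c/\delta}$.

**Tracking.** Reversing both indices turns $W_\theta^*$ into an operator of the form $M_{-\theta}$, with $p_s^T$ in place of $p_h$. We have $\|p_s(t)-p_h(t)\|\le K\delta e^{-c|t|}$, and transposition does not change $\det G_\tau$. Parts (a) and (b) follow because $O(\delta)$ is negligible compared with $\sqrt\delta$.

For (c), repeat the proof with the symbol built from $p_s^T$. It has uniform Lipschitz and decay bounds and converges uniformly to $G_\tau^T$. For small $\delta$ it therefore has the same invertibility near $\tau_\pm$ and the same winding numbers. ∎
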